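\documentclass[reqno,12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbf E\,}
\newcommand{\Prob}{\mathbf P}
\newcommand{\R}{\mathbf R}
\newcommand{\eps}{\varepsilon}
\newcommand{\wh}{\widehat}

\begin{document}
\title[Transport distance to infinitely divisible laws]{Transport distance to infinitely divisible laws for sums of bounded random variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\keywords{sums of independent random variables, infinitely divisible approximation, transport distance, unimprovable estimates}

\begin{abstract}
Let $\xi$ be a sum of independent real random variables bounded in absolute value by $\tau$. Zaitsev showed that $\xi$ can be coupled with a normal variable $\eta$ so that $\E\exp\{|\xi-\eta|/c\tau\}\le c$. We ask what is gained if $\eta$ may have any infinitely divisible law. If the distribution of each summand occurs in the sum at least $n$ times, the bound becomes $1+c/\sqrt n$, with an absolute constant $c$. For such sums, the worst-case distance to the infinitely divisible laws has exact order $\tau n^{-1/(2p)}$ in the Wasserstein metric $W_p$, $1\le p<\infty$. In the exponential Orlicz metric it has order $\tau$, just as for normal approximation.
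\end{abstract}

\maketitle

\section{Introduction}

The binomial distribution has two classical approximations, the normal law and the Poisson law. Both are infinitely divisible, but only the second remembers that the number of successes is an integer. Kolmogorov \cite{K} proposed to choose the approximation to the distribution of a sum freely from the set $\mathfrak D$ of all infinitely divisible laws. In this paper we find out what this freedom is worth when the summands are bounded and the error is measured by the cost of transport.

Let $X_1,\ldots,X_m$ be independent real random variables such that
\begin{equation}\label{tau}
\Prob\{|X_j|\le\tau\}=1,\qquad j=1,\ldots,m.
\end{equation}
Let $F$ be the distribution of their sum, and $\Phi_F$ the normal law with the same mean and variance. Zaitsev \cite{Z25} recently proved that, with an absolute constant $c$,
\begin{equation}\label{zai}
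\inf_\pi\int\exp\{|x-y|/c\tau\}\,d\pi(x,y)\le c,
\end{equation}
where $\pi$ runs over the couplings of $F$ and $\Phi_F$. Put $\psi(x)=e^{|x|}-1$ and, as in Rio \cite{Rio},
\[
W_\psi(F,G)=\inf\Big\{a>0:\ \inf_\pi\int\psi(|x-y|/a)\,d\pi(x,y)\le1\Big\},
\]
where now $\pi$ couples $F$ and $G$. Then \eqref{zai} says that $W_\psi(F,\Phi_F)\le c\tau$. It implies $W_p(F,\Phi_F)\le c(p)\tau$ for the usual Wasserstein distances.

These bounds do not improve as the number of summands grows, since a lattice distribution stays away from the normal law. An infinitely divisible law can follow a lattice. However, under \eqref{tau} the summands may be close to many lattices at once, and may have atoms of very different weights. Is there an infinitely divisible approximation whose transport error tends to zero uniformly, without normalizing the sum and without any arithmetic assumptions?

Some repetition among the summands is necessary for this (see the remark at the end of the paper). It turns out that nothing else is needed. Denote by $\mathfrak F_n(\tau)$ the class of distributions of sums satisfying \eqref{tau} in which \emph{the distribution of each summand occurs at least $n$ times}. The number of different distributions is not restricted. Thus $\mathfrak F_n(\tau)$ contains the sums of $n$ identically distributed terms, and $\mathfrak F_1(\tau)$ contains all the sums considered in \eqref{zai}.

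We write $c,c_1,c_2,\ldots$ for positive absolute constants; $c$ may change at each occurrence. Both $A\ll B$ and $A=O(B)$ mean $|A|\le cB$, and $A\asymp B$ means $A\ll B\ll A$. A subscript indicates a parameter on which the constant depends. Products and powers of measures are convolutions, $F(x)$ is the distribution function of $F$, and $\wh F(z)=\int e^{izx}F\{dx\}$, also for complex $z$.

Our results are the following two theorems.

\begin{theorem}\label{t1}
There exists an absolute constant $c_1$ with the following property. For all $n\ge1$, $\tau>0$ and $F\in\mathfrak F_n(\tau)$ there is a law $D\in\mathfrak D$, with the same mean as $F$ and with L\'evy--Khinchin spectral measure concentrated on $[-c_1\tau,c_1\tau]$, such that
\begin{equation}\label{main}
\inf_\pi\int\exp\{|x-y|/c_1\tau\}\,d\pi(x,y)\le1+\frac{c_1}{\sqrt n},
\end{equation}
where $\pi$ runs over the couplings of $F$ and $D$.
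\end{theorem}

\begin{theorem}\label{t2}
For all $n\ge1$, $\tau>0$ and $1\le p<\infty$,
\begin{align}
\sup_{F\in\mathfrak F_n(\tau)}\ \inf_{D\in\mathfrak D}W_p(F,D)&\asymp_p\tau\,n^{-1/(2p)},\label{wp}\\
\sup_{F\in\mathfrak F_n(\tau)}\ \inf_{D\in\mathfrak D}W_\psi(F,D)&\asymp\tau.\label{wpsi}
\end{align}
Both lower bounds hold for the sum of $n$ independent variables taking the values $0$ and $\tau$ with probability $1/2$ each.
\end{theorem}

Relation \eqref{wp} with $p=1$ shows that the order $n^{-1/2}$ in \eqref{main} is unimprovable. So infinitely divisible laws gain a power of $n$ over the normal law in every $W_p$. By \eqref{wpsi}, the gain disappears in $W_\psi$: in this metric Zaitsev's estimate remains optimal in order even when all of $\mathfrak D$ is available. Theorem~\ref{t1} also gives a single coupling $(\xi,\eta)$ of $F$ and $D$ for which
\[
\Prob\{|\xi-\eta|>\lambda\}\le\frac{c_1}{\sqrt n\,(e^{\lambda/c_1\tau}-1)}\qquad\text{for all }\lambda>0.
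\]

\section{Normal and infinitely divisible approximations}

Inequality \eqref{zai} was proved in \cite{Z25} for the class $\mathcal A_1(\tau)$ introduced in \cite{Z86}. This class consists of the distributions $G$ for which $\varphi(z)=\log\int e^{zx}G\{dx\}$ is analytic in the disc $|z|\tau<1$ and satisfies $|\varphi'''(z)|\le\tau\varphi''(0)$ there. The distributions of sums satisfying \eqref{tau} belong to $\mathcal A_1(c\tau)$. So do the infinitely divisible laws with spectral measure on $[-\tau,\tau]$; see \cite[Section~2]{Z25}. Besides \eqref{zai}, we shall use the quantile form of \cite[Lemmas 5 and 6]{Z25}, applied to $G$ and to its reflection. Below, $\Phi$ is the standard normal law.

\begin{lemma}\label{quant}
There exists $c_2$ such that, if $G\in\mathcal A_1(\tau)$ has mean zero and variance $\sigma^2$, and $\tau\le c_2\sigma$, then
\[
|G^{-1}(\Phi(x))-\sigma x|\ll\tau(1+x^2)\qquad\text{for }|x|\le c_2\sigma/\tau.
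\]
\end{lemma}

For identically distributed summands, a bound for $W_\psi(F,\Phi_F)$ depending on their distribution was obtained earlier by Rio \cite{Rio}. Other convex costs and dependent summands are treated in the recent papers \cite{DMR,J}. In all these works the approximating law is normal.

Kolmogorov's problem has been studied mainly in the uniform metric. Arak \cite{A} proved that for every distribution $G$ on the line
\begin{equation}\label{arak}
\inf_{D\in\mathfrak D}\sup_x|G^n(x)-D(x)|\ll n^{-2/3},
\end{equation}
and this order is exact; see \cite{AZ}. Recall that $W_1(F,D)=\int|F(x)-D(x)|\,dx$. If $G$ is concentrated on $[-\tau,\tau]$, then $G^n$ may be spread over a range of length $\tau\sqrt n$. Integration of \eqref{arak} over this range gives only $\tau n^{-1/6}$. Theorem~\ref{t2} shows that the average discrepancy over such a range can be made $O(1/n)$. We do not use \eqref{arak}.

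More accurate approximations are known for special summands. Meshalkin \cite{M} and Presman \cite{P} treated multinomial and binomial laws, and \v Cekanavi\v cius \cite{C} treated discrete nonlattice variables. Barbour and Xia \cite{BX} approximated integer-valued sums by perturbations of the Poisson law. These results use the given structure of the support. We have not found in the literature an estimate like \eqref{main} which is uniform over bounded summands.

Our proof borrows several ideas. The additive structure of the set where a characteristic function is large underlies Arak's method. We extract it by means of dissociated sets, as is customary in additive combinatorics (cf.\ \cite{Ch}). Combining an integer shift with a few Poisson components to match moments goes back to the work on binomial laws \cite{M,P}. We also use Richter's form \cite{Ri} of Carath\'eodory's theorem: the integrals of $M$ integrable real functions with respect to a finite measure are reproduced by a measure with at most $M$ atoms, which may be taken in any set carrying the original measure.

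The main new step is to construct one subadditive function $\rho$ which measures the size of a jump at all frequencies at once. We then take two independent copies of a summand, order them by means of $\rho$, and use the jump from the more central copy to the less central one. This gives a \emph{positive} spectral measure with a cubic error. What remains is to round the drift and to correct two cumulants.

\section{Proof of Theorem \ref{t1}}

For bounded $n$ the theorem follows from \eqref{zai} with $D=\Phi_F$. We therefore assume that $n$ exceeds a sufficiently large absolute constant. The case of degenerate $F$ is trivial. After scaling, centering and grouping the summands, we may suppose that
\[
F=\prod_jF_j^{n_j},\qquad n\le n_j<2n,
\]
where each $F_j$ is nondegenerate, has mean zero and is concentrated on an interval of length one. The $F_j$ need not be distinct. Let $Y_j,Y_j'$ be independent with law $F_j$, let $\sigma^2$ be the variance of $F$, and put
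\[
s=\max\{\sigma,1\},\quad L=n^{0.01},\quad p_n=n^{-0.55},\quad
\Lambda=\sum_jn_j\,\mathcal L(Y_j-Y_j').
\]
Denote by $\langle x\rangle\in(-\pi,\pi]$ the residue of $x$ modulo $2\pi$. The function
\[
N(t)=\Big(\int\langle ty\rangle^2\,\Lambda\{dy\}\Big)^{1/2}
\]
is even and subadditive, and $N(t)=\sqrt2\,\sigma|t|$ for $|t|\le1$.

\begin{lemma}\label{level}
\textup{a)} If $I$ is an interval of length one and $0<\beta\le1$, then
\[
\int_Ie^{-\beta N^2(t)}\,dt\ll\beta^{-1/2}s^{-1}.
\]

\textup{b)} Let $T,Q\ge2$ and $B(T,Q)=\{t:|t|\le T,\ N(t)\le Q\}$. There exist $r\ll\log(TQ)$ points $t_1,\ldots,t_r\in B(T,Q)$ such that every $t\in B(T,Q)$ has the form
\begin{equation}\label{span}
t=t_0+\sum_{l=1}^re_lt_l,\qquad |t_0|\le1/\sigma,\quad e_l\in\{-1,0,1\}.
\end{equation}
\end{lemma}

\noindent{\bf Proof.} If $t,t'\in I$ and $N(t),N(t')\le u$, then $\sqrt2\,\sigma|t-t'|=N(t-t')\le2u$. So $I\cap\{N\le u\}$ has diameter at most $\min\{1,2u/\sigma\}$, which gives a).

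Consider sequences $t_1,\ldots,t_r$ in $B(T,Q)$ whose $2^r$ subset sums differ pairwise by more than $1/\sigma$. These sums lie in $B(rT,rQ)$. By the diameter bound, $2^r\le(2rT+1)(2rQ+1)$, so $r\ll\log(TQ)$. Take a longest such sequence, possibly empty. After $t$ is appended to it, two subset sums are within $1/\sigma$ of each other, and exactly one of them involves the new term. This is \eqref{span}.\qed\medskip

With the points from b), set $\rho_{T,Q}(y)=|y|/\sigma+\sum_l|\langle t_ly\rangle|$. Its norm in $L^2(\Lambda)$ is $O(Q\log(TQ))$, and $|\langle ty\rangle|\le\rho_{T,Q}(y)$ for $t\in B(T,Q)$. Define
\[
\rho(y)=\frac{|y|}\sigma+\sum_{k\ge2}\frac{\rho_{2^k,k}(y)}{k^4}+\frac{\rho_{n^2,L}(y)}{L\log n}.
\]
This function is continuous, even and subadditive. For all real $t$ and $y$,
\begin{equation}\label{rho}
\int\rho^2\,d\Lambda\ll1,\qquad|y|\le\sigma\rho(y),\qquad|\langle ty\rangle|\le k^4(t)\,\rho(y),
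\end{equation}
where $k(t)=\lceil2+N(t)+\log_2(1+|t|)\rceil$.

From now on $z=t+i\gamma$ and $a(z)=k^4(t)+\sigma|\gamma|$. We shall compare Fourier transforms on two sets, with two different accuracies:
\begin{align*}
\Omega_0&=\{z:|z|\le1/8\},&\mathcal E_0(z)&=n^{-1/2}\sigma|z|^2(1+\sigma|z|)^4,\\
\Omega_1&=\{z:t\in B(n^2,L),\ |\gamma|\le\tfrac1{16},\ \sigma|\gamma|\le L\},&\mathcal E_1(z)&=n^{-1/2}a^3(z).
\end{align*}
On $\Omega_1$ we have $1\le a(z)\ll L^4$, so $\mathcal E_1\ll1$. Put
\[
\theta(y)=\langle ty\rangle+i\gamma y,\qquad f(y)=e^{izy}-1=e^{i\theta(y)}-1.
\]
For $|y|\le1$ we have $|\theta(y)|\le4$ on both sets. Moreover,
\begin{equation}\label{theta}
\theta(y)=zy,\ \ |\theta(y)|\le\sigma|z|\rho(y)\ \text{ on }\Omega_0;\qquad
|\theta(y)|\le a(z)\rho(y)\ \text{ on }\Omega_1.
\end{equation}
Finally, let $A=\{y:|y|\le1,\ \rho(y)\le n^{-1/6}\}$.

\begin{lemma}\label{discr}
There is an integer $M\ll\log^5n$ with the following property. For every finite measure $\mu$ carried by a Borel set $A'\subset A$, there is a measure $\mu'$ on $A'$ with at most $M$ atoms and with the same integrals of $1,y,\ldots,y^5$ and $\rho^2(y)$, such that
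\[
|\wh\mu(z)-\wh{\mu'}(z)|\ll\mathcal E_l(z)\int\rho^2\,d\mu\qquad\text{for }z\in\Omega_l,\quad l=0,1.
\]
\end{lemma}

\noindent{\bf Proof.} Let $t_1,\ldots,t_r$ be the points chosen for $B(n^2,L)$. Apply Richter's theorem to $\rho^2$ and to all monomials of degree at most five in $y,\langle t_1y\rangle,\ldots,\langle t_ry\rangle$. On $\Omega_0$, the remainder of the Taylor polynomial of degree five for $e^{izy}$ is $O(|zy|^6)$. For $y\in A$ we have $y^6\le|y|^5\le\sigma^5n^{-1/2}\rho^2(y)$, which gives the case $l=0$.

On $\Omega_1$, by \eqref{span}, $e^{izy}=e^{i\phi(y)}$ with
\[
\phi(y)=(t_0+i\gamma)y+\sum_le_l\langle t_ly\rangle,\qquad|\phi(y)|\le2L(\log n)\rho(y).
\]
For $y\in A$ the Taylor remainder is now $\ll|\phi(y)|^6\ll(L\log n)^6n^{-2/3}\rho^2(y)\ll n^{-1/2}\rho^2(y)$.\qed\medskip

The next lemma allows us to add a fractional drift to a Poisson component, and to change its second and third cumulants, without leaving its lattice.

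\begin{lemma}\label{atom}
Let $K\ge2$ be an integer, $d,\alpha,\beta\in\R$, and $\lambda\ge2|\alpha|+2|\beta|/K+2$. There exist an integer $\ell$ and numbers $\lambda_1,\lambda_K,\lambda_{-K}\ge0$ such that, for all complex $\theta$ with $|\theta|\le4$,
\begin{multline*}
i\ell\theta+\sum_{k\in\{1,K,-K\}}\lambda_k(e^{ik\theta}-1)\\
=\lambda(e^{i\theta}-1)+id\theta+\alpha\frac{(i\theta)^2}2+\beta\frac{(i\theta)^3}6
+O_K\big((1+|\alpha|+|\beta|)|\theta|^4\big).
\end{multline*}
\end{lemma}

\noindent{\bf Proof.} Put $v=(\beta-\alpha)/K$ and choose $\ell$ so that $u=\alpha-d+\ell\in[|v|,|v|+1)$. Let
\[
\delta_{\pm K}=\frac{u\pm v}{2K(K\mp1)}\ge0,\qquad\delta_1=\alpha-K^2(\delta_K+\delta_{-K}).
\]
Then $\sum k^2\delta_k=\alpha$, $\sum k(k-1)\delta_k=u$ and $\sum k^2(k-1)\delta_k=Kv$. Hence $\sum k\delta_k=d-\ell$ and $\sum k^3\delta_k=\beta$. Also $\delta_1\ge-|\alpha|-2u\ge-\lambda$. Take $\lambda_1=\lambda+\delta_1$ and $\lambda_{\pm K}=\delta_{\pm K}$, and use Taylor's formula.\qed\medskip

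If $\theta=\theta(y)$, the left-hand side in Lemma~\ref{atom} equals $iz\ell y+\sum\lambda_kf(ky)$ modulo $2\pi i$. This is the exponent of a translated compound Poisson law which does not depend on $z$. The mass of a spectral measure at zero plays no role, and inequalities between such measures are understood on $\R\setminus\{0\}$.

We now approximate one factor $F_j^{n_j}$. Put $\omega_j=n_j\E\rho^2(Y_j-Y_j')$. By \eqref{rho}, $\sum_j\omega_j\ll1$.

\begin{lemma}\label{factor}
There is an absolute integer $K\ge16$ with the following property. For each $j$ there exist a point $x_j$, a measure $\mu_j$ on $[-1,1]$, and a translated compound Poisson law $D_j$ with spectral measure $\nu_j$ on $[-K,K]$, such that
\begin{equation}\label{mu}
\mu_j\{\R\}\le p_nn_j,\quad\int\rho^2d\mu_j\ll\omega_j,\quad
\nu_j\ge\frac{n_j\mathcal L(Y_j-x_j)+\mu_j}{4L},
\end{equation}
and, with $b_j=n_j^{-1}\big(\int y\,d\mu_j\big)^2$,
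\begin{align}
\wh D_j(z)&=\wh F_j^{\,n_j}(z)\exp\{-b_jz^2/2+O(\omega_j\mathcal E_0(z))\},&z&\in\Omega_0,\label{f0}\\
\wh D_j(z)&=\wh F_j^{\,n_j}(z)\exp\{O(\omega_j\mathcal E_1(z))\},&z&\in\Omega_1.\label{f1}
\end{align}
\end{lemma}

\noindent{\bf Proof.} Write $P=F_j$, $m=n_j$ and $\omega=\omega_j=m\eps^2$, so that $0<\eps\ll n^{-1/2}$.

\emph{Step 1: reduction to few atoms.} In the unit interval carrying $P$, choose $x^\circ$ with $\int\rho^2(x-x^\circ)P\{dx\}\le\eps^2$. Apply Lemma~\ref{discr}, with origin $x^\circ$, to the part of $P$ on $x^\circ+A$, taking the atoms in the same interval. Keep the rest of $P$, whose mass is at most $\eps^2n^{1/3}\ll n^{-2/3}$. Call the resulting distribution $G$. The function
\[
h(x)=1+\rho(x-x^\circ)/\eps
\]
satisfies $\int h^2dP\le4$ and $\int h^2dG\le4$.

Let $H$ be the set of atoms of $G$ of mass at least $n^{-0.6}$, and let $R=\R\setminus H$. Let $C\subset H$ consist of the atoms of mass at least $1/L$ at which $h\le3$. Then
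\[
G\{R\}\le Mn^{-0.6}+cn^{-2/3}\le p_n,\qquad G\{C\}\ge\tfrac34-M/L-cn^{-2/3}\ge\tfrac12.
\]
Take for $x_j$ a point of $C$ minimizing
\[
\Gamma(x')=\int_H\frac{|x-x'|^3}{h(x)}\,G\{dx\}
\]
over $x'\in C$. The assertion is invariant under translation of $P$, so we may assume $x_j=0$. Then $P$ and $G$ are concentrated on $[-1,1]$, and
\begin{equation}\label{h}
\rho(x)\le2\eps h(x),\qquad\int x^2\,dG\ll\sigma^2\eps^2.
\end{equation}
On $\Omega_0\cup\Omega_1$ both $|\wh P-1|$ and $|\wh G-1|$ are at most $1/2$. On $\Omega_1$ this holds because they are $O(a(z)\eps)$. For principal logarithms, Lemma~\ref{discr} therefore gives
\begin{equation}\label{PG}
m|\wh P-\wh G|+m|\log\wh P-\log\wh G|\ll\omega\mathcal E_l\qquad\text{on }\Omega_l,\quad l=0,1.
\end{equation}
Put $\mu_j=mG|_R$. The first two relations in \eqref{mu} hold.

\emph{Step 2: a positive spectral measure.} Order $H$ by placing $0$ first and the other points in order of nondecreasing $h$. Place all points of $R$ after those of $H$. Let $X,X'$ be independent with law $G$. Denote the earlier of them by $U$ and the later by $V$; if both are in $R$, put $(U,V)=(X,X')$. For $x\in H$,
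\begin{equation}\label{inner}
\Prob\{U=x\}\ll G\{x\}/h(x).
\end{equation}
Indeed, for $x\ne0$ this probability is at most $2G\{x\}(4h^{-2}(x)+p_n)$, and $h(x)\le2n^{0.3}$. For $x=0$ we use $h(0)\le3$. Define
\begin{gather*}
\nu=\frac m2\,\Prob\{V-U\in\cdot\,,\ U\in H\}+mG\{R\}\,G|_R,\qquad d_x=m\Prob\{U=x\},\\
\Psi(z)=\int f\,d\nu+i\sum_{x\in H}d_x\theta(x).
\end{gather*}
The event $U=0$ shows that $\nu\ge mG\{0\}G\ge mG/L$.

With $g=\wh G(z)-1$, we have $g-g^2/2=\frac12\E[f(V)+f(U)-f(V)f(U)]$. On the event $U\in H$ we use the identity
\[
f(V)+f(U)-f(V)f(U)=f(V-U)+2i\sin\theta(U)+2f(V)(1-\cos\theta(U)).
\]
The event $X,X'\in R$ contributes $G\{R\}\int_Rf\,dG-\frac12(\int_Rf\,dG)^2$. Thus
\begin{multline}\label{basic}
\Big|m\log\wh G-\Psi+\frac m2\Big(\int_Rf\,dG\Big)^2\Big|\\
\ll m\big(|g|^3+\E|\theta(U)|^3\mathbf 1\{U\in H\}+\E|\theta(V)||\theta(U)|^2\big).
\end{multline}
If $|\theta|\le a_0\rho$, then by \eqref{h} and \eqref{inner} the right-hand side is $\ll ma_0^3\eps^3\ll\omega n^{-1/2}a_0^3$.

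On $\Omega_1$ take $a_0=a(z)$. By Cauchy's inequality, $m|\int_Rf\,dG|^2\ll\omega p_na^2(z)$. Hence
\begin{equation}\label{psi1}
m\log\wh G=\Psi+O(\omega\mathcal E_1)\qquad\text{on }\Omega_1.
\end{equation}
On $\Omega_0$ take $a_0=\sigma|z|$. Here $\Psi$ is analytic, and
\[
\Big|m\Big(\int_Rf\,dG\Big)^2+b_jz^2\Big|\ll m|z|^3\int|x|\,dG\int x^2dG\ll\omega n^{-1/2}\sigma^3|z|^3.
\]
So $z^{-3}(m\log\wh G-\Psi-b_jz^2/2)$ is analytic and is $O(\omega n^{-1/2}\sigma^3)$ in $\Omega_0$. By the Schwarz lemma,
\begin{equation}\label{psi0}
m\log\wh G=\Psi+\frac{b_jz^2}2+\delta\,\frac{(iz)^3}6+O(\omega n^{-1/2}\sigma^3|z|^4)\qquad\text{on }\Omega_0,
\end{equation}
where $\delta=m\E(X-\E X)^3-\int y^3d\nu$.

\emph{Step 3: the third cumulant.} Expansion of the cubes gives
\[
\E(X-\E X)^3-\tfrac12\E(V-U)^3=\E U^3-3\E VU^2+2(\E X)^3.
\]
Also, $m^{-1}\int y^3d\nu$ differs from $\frac12\E(V-U)^3$ by $O(p_n\E X^2)$. H\"older's inequality gives $(\int_Hx^2dG)^{3/2}\le2\Gamma(0)$. Using this, \eqref{inner} and $|X|\le1$, we obtain
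\begin{align*}
\E|U|^3&\ll\Gamma(0)+p_n\E X^2,\\
\E|V|U^2+|\E X|^3&\ll\Big(\int_Hx^2dG\Big)^{3/2}+p_n\E X^2\ll\Gamma(0)+p_n\E X^2.
\end{align*}
Consequently, $|\delta|\ll m\Gamma(0)+\omega p_n\sigma^2$.

Consider the pairs $e=(u,v)$ of distinct points of $H$ such that $u$ precedes $v$ and at least one of them is in $C$. Each such pair contributes to $\nu$ the mass $\lambda_e=mG\{u\}G\{v\}\ge n^{1/3}$ at the point $y_e=v-u$. With $h_e=h(u)+h(v)$, we have $\rho(y_e)\le\eps h_e$ and $\sum\lambda_eh_e^2\ll m$. By the choice of $x_j$,
\[
\sum_e\frac{\lambda_e|y_e|^3}{h_e}\ge\frac m8\sum_{x'\in C}G\{x'\}\Gamma(x')\ge\frac m{16}\Gamma(0).
\]
Hence there is a number $\varkappa$, $|\varkappa|\le c_3$, such that $\beta_e=\varkappa\lambda_eh_e^{-1}\operatorname{sign}y_e$ satisfy
\begin{equation}\label{third}
\Big|\delta-\sum_e\beta_ey_e^3\Big|\ll\omega p_n\sigma^2.
\end{equation}
Since $\sum\rho^2(y_e)\le n^{-1/3}\sum\lambda_e\rho^2(y_e)\ll\omega n^{-1/3}$, we also have
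\begin{equation}\label{cost}
\sum_e(1+|\beta_e|)\rho^3(y_e)\ll(\omega n^{-1/3})^{3/2}+m\eps^3\ll\omega n^{-1/2}.
\end{equation}

\emph{Step 4: rounding.} Fix an integer $K\ge\max\{16,8c_3\}$. For each pair $e$ apply Lemma~\ref{atom} with $\theta=\theta(y_e)$, $\lambda=\lambda_e/2$, $\alpha=0$ and $\beta=\beta_e$. Take $d=d_x$ if $e=(0,x)$, and $d=0$ otherwise. All pairs $(0,x)$ with $x\in H\setminus\{0\}$ occur, and $\theta(0)=0$, so the entire drift in $\Psi$ is absorbed. We obtain the exponent $\Psi'$ of a translated compound Poisson law, with spectral measure $\nu'\ge\nu/2$ on $[-K,K]$, such that modulo $2\pi i$
\[
\Psi'=\Psi+\sum_e\beta_e\frac{(i\theta(y_e))^3}6+O\Big(\sum_e(1+|\beta_e|)|\theta(y_e)|^4\Big).
\]
On $\Omega_1$ both sums are $O(\omega\mathcal E_1)$, by \eqref{theta}, \eqref{cost} and $|\theta|\le4$. On $\Omega_0$ the last term is $O(\omega n^{-1/2}\sigma^3|z|^4)$, because $y_e^4\le\sigma^3\rho^3(y_e)$. There the first sum equals $\delta(iz)^3/6+O(\omega\mathcal E_0)$, by \eqref{third}.

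Finally, let $D_j$ have exponent $\Psi'+\frac m{4L}(\wh P-\wh G)$. Its spectral measure is
\[
\nu_j=\nu'+\frac m{4L}(P-G)\ge\frac m{4L}(P+G),
\]
which completes \eqref{mu}. Relations \eqref{f0} and \eqref{f1} follow from \eqref{PG}, \eqref{psi1} and \eqref{psi0}.\qed\medskip

The excess variances $b_j$ have to be removed jointly.

\begin{lemma}\label{global}
There is a translated compound Poisson law $D$, with spectral measure $\nu_D\ge(4L)^{-1}\sum_jn_j\mathcal L(Y_j-x_j)$ concentrated on $[-K,K]$, such that
\begin{equation}\label{DF}
\wh D(z)=\wh F(z)\exp\{O(\mathcal E_l(z))\}\qquad\text{for }z\in\Omega_l,\quad l=0,1.
\end{equation}
It has mean zero, and its variance $\sigma_D^2$ satisfies $|\sigma_D-\sigma|\ll n^{-1/2}$.
\end{lemma}

\noindent{\bf Proof.} Put $\mu=\sum\mu_j$, $b=\sum b_j$ and $v=\int_Ay^2d\mu$. The law $\prod D_j$ satisfies \eqref{DF}, except for the factor $e^{-bz^2/2}$ on $\Omega_0$. Since $\int\rho^2d\mu\ll1$ and $|y|\le\min\{1,\sigma\rho(y)\}$, we have $\int_{\R\setminus A}|y|\,d\mu\ll\min\{n^{1/3},\sigma n^{1/6}\}$. Therefore, by \eqref{mu},
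\[
b\le2p_nv+\frac2n\Big(\int_{\R\setminus A}|y|\,d\mu\Big)^2\le2p_nv+c\sigma n^{-1/2}.
\]
An excess variance $O(\sigma n^{-1/2})$ is allowed in \eqref{DF}. So it suffices to remove $b'=\min\{b,2p_nv\}$, and we may assume $v>0$.

In the spectral measure $\sum\nu_j$, replace the part $(4L)^{-1}\mu|_A$ by its discrete version from Lemma~\ref{discr}. This changes the exponent by $O(\mathcal E_l)$ on $\Omega_l$. One of the new atoms, of mass $\lambda$ at a point $y\in A$, satisfies $\lambda y^2\ge v/(4LM)$. We also have $\lambda\rho^2(y)\ll1$. Put $\alpha=-b'/y^2$. Then
\[
|\alpha|\le8p_nLM\lambda\le n^{-1/2}\lambda.
\]
If $\lambda<4$, then $b'\le4n^{-1/2}y^2\le4\sigma n^{-1/2}$, and nothing more is needed.

If $\lambda\ge4$, apply Lemma~\ref{atom} to this atom with $d=\beta=0$. Note that
\[
|\alpha|\rho^2(y)+(1+|\alpha|)\rho^3(y)\ll n^{-1/2}.
\]
So on $\Omega_1$ the exponent changes by $O(\mathcal E_1)$ modulo $2\pi i$. On $\Omega_0$ it changes by $b'z^2/2+O(n^{-1/2}\sigma^3|z|^4)$. This proves \eqref{DF}. Letting $z\to0$ there, we see that the means coincide and that $|\sigma_D^2-\sigma^2|\ll\sigma n^{-1/2}$.\qed

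\begin{lemma}\label{weight}
There exists $c_4$ such that, with $w(x)=\exp\{c_4\min\{x^2/s^2,|x|\}\}$,
\[
\int|F(x)-D(x)|\,w(x)\,dx\ll n^{-1/2}.
\]
\end{lemma}

\noindent{\bf Proof.} Let $|\gamma|\le1/16$. We have
\begin{align*}
|\wh F_j(z)|^2&=\E e^{-\gamma(Y_j+Y_j')}\cos t(Y_j-Y_j')\\
&\le1+c\gamma^2\E Y_j^2-c\,\E\langle t(Y_j-Y_j')\rangle^2,\\
\log|\wh D(z)|&=\int(e^{-\gamma y}-1+\gamma y)\,d\nu_D-\int e^{-\gamma y}(1-\cos ty)\,d\nu_D.
\end{align*}
Since $\E\langle t(Y_j-Y_j')\rangle^2\le4\E\langle t(Y_j-x_j)\rangle^2$, it follows that for all $t$
\begin{equation}\label{decay}
|\wh F(z)|\le e^{c\gamma^2s^2-cN^2(t)},\qquad|\wh D(z)|\le e^{c\gamma^2s^2-cN^2(t)/L}.
\end{equation}
For $|t|\le1/K$ we have $\int(1-\cos ty)\,d\nu_D\ge c\sigma_D^2t^2$. In this range, therefore, both transforms are $O(e^{c\gamma^2s^2-c\sigma^2t^2})$.

We claim that
\begin{equation}\label{L2}
2\pi\int e^{-2\gamma x}(F(x)-D(x))^2dx=\int\frac{|\wh F(z)-\wh D(z)|^2}{|z|^2}\,dt\ll\frac{e^{c\gamma^2s^2}}{ns}.
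\end{equation}
The equality is Plancherel's. We split the last integral into three parts.

If $|t|\le1/K$, then $z\in\Omega_0$. By \eqref{DF} and the inequality $|e^u-1|\le|u|\max\{1,|e^u|\}$, the integrand is
\[
\ll n^{-1}(1+\sigma|t|+\sigma|\gamma|)^{10}e^{c\gamma^2s^2-c\sigma^2t^2}.
\]
Its integral over $|t|\le1/K$ has the required order.

If $|t|>1/K$ and $z\in\Omega_1$, then $|\wh F-\wh D|\ll\mathcal E_1|\wh F|$. Absorbing powers of $N(t)$ and $\sigma|\gamma|$ into the exponential, we bound the integrand by
\[
cn^{-1}t^{-2}\log^{24}(2+|t|)\,e^{c\gamma^2s^2-cN^2(t)}.
\]
It remains to apply Lemma~\ref{level}~a) on unit intervals and to sum.

Let $|t|>1/K$ and $z\notin\Omega_1$. By \eqref{decay} and Lemma~\ref{level}~a), the whole range $|t|>1/K$ contributes $O(L^{1/2}s^{-1}e^{c\gamma^2s^2})$. Each way of leaving $\Omega_1$ gives an additional factor $O(n^{-2})$. For $|t|>n^2$ it comes from $t^{-2}$. For $N(t)>L$ it comes from half of the exponent $-cN^2(t)/L$. For $\sigma|\gamma|>L$ we use $1\ll n^{-2}e^{\gamma^2s^2}$. This proves \eqref{L2}.

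For $k=0,1,\ldots$, use \eqref{L2} with $\gamma=\pm c_5\min\{k/s,1\}$, where $c_5$ is sufficiently small. Cauchy's inequality gives
\[
\int_{ks\le|x|<(k+1)s}|F(x)-D(x)|\,dx\ll\frac{e^{c\gamma^2s^2-|\gamma|ks}}{\sqrt n}\le\frac{e^{-c\min\{k^2,ks\}}}{\sqrt n}.
\]
Since $\min\{k^2,ks\}\ge k$, summation proves the lemma for sufficiently small $c_4$.\qed\medskip

\noindent{\bf Proof of Theorem \ref{t1}.} Let $\zeta$ be standard normal, and put $\xi=F^{-1}(\Phi(\zeta))$ and $\eta=D^{-1}(\Phi(\zeta))$. Let $I$ be the interval with endpoints $\xi$ and $\eta$. By Fubini's theorem, the integral in Lemma~\ref{weight} equals $\E\int_Iw(x)\,dx$. So it suffices to show that, for a sufficiently large $c_6$,
\begin{equation}\label{last}
\psi(|\xi-\eta|/c_6)\ll\int_Iw(x)\,dx.
\end{equation}
For $u>0$ we have $\int_Ie^{u|x|}dx\ge\frac2u\,\psi(u|\xi-\eta|/2)$. Thus \eqref{last} holds whenever $w(x)\gg e^{c|x|}$ on $I$. This settles the case where $\sigma$ is bounded by an absolute constant.

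Now let $\sigma$ be large. Both $F$ and $D$ belong to $\mathcal A_1(c)$, and $|\sigma_D-\sigma|\ll1$. By Lemma~\ref{quant}, for a sufficiently small $c_7\le1$,
\[
|\xi-\sigma\zeta|+|\eta-\sigma\zeta|\ll1+\zeta^2\qquad\text{if }|\zeta|\le c_7\sigma.
\]
Decreasing $c_7$ if necessary, we find that for $1\le|\zeta|\le c_7\sigma$ all $x\in I$ have the sign of $\zeta$ and satisfy $|x|\ge\sigma|\zeta|/2$. Hence $w\gg e^{c_4\zeta^2/4}$ on $I$ whenever $|\zeta|\le c_7\sigma$. In that case, for large $c_6$,
\[
\psi(|\xi-\eta|/c_6)\ll|\xi-\eta|\,e^{|\xi-\eta|/c_6}\ll|\xi-\eta|\,e^{c_4\zeta^2/4}\ll\int_Iw(x)\,dx.
\]
If $|\zeta|>c_7\sigma$, then $|x|\ge c_7\sigma^2/2$ on $I$, by monotonicity of the quantiles. So $w(x)\ge e^{c|x|}$ on $I$, and \eqref{last} holds again.\qed

\section{Proof of Theorem \ref{t2}}

The upper bound in \eqref{wp} follows from Theorem~\ref{t1}, since $|x|^p\ll_p\psi(x)$. The upper bound in \eqref{wpsi} is \eqref{zai}. For the lower bounds let $\tau=1$, let $B$ be the binomial law with parameters $n$ and $1/2$, and let $D\in\mathfrak D$ be arbitrary.

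\emph{The distance $W_1$.} The L\'evy--Khinchin formula gives the classical inequality $|\wh D(2t)|\ge|\wh D(t)|^4$. Also $|\wh G(t)-\wh D(t)|\le|t|W_1(G,D)$ for any distribution $G$. Therefore
\begin{equation}\label{double}
|\wh G(t)|^4-|\wh G(2t)|\le6|t|\,W_1(G,D).
\end{equation}
Take $G=B$ and $t=n^{-1/2}$. Since $\cos^4(t/2)=\cos t+\sin^4(t/2)$, the left-hand side is at least $n\cos^{n-1}t\,\sin^4(t/2)\ge c/n$. Thus
\begin{equation}\label{low}
W_1(B,D)\ge cn^{-1/2}\qquad\text{for every }D\in\mathfrak D.
\end{equation}

\emph{The distance $W_p$.} Let $(\xi,\eta)$ be a coupling of $B$ and $D$, and let $\E|\xi-\eta|^p=\delta^p$. We may assume that $\delta$ is less than a small absolute constant. We shall round $\eta$ to an integer-valued infinitely divisible variable.

On an extended probability space, represent $\eta$ as the value at time $1$ of a L\'evy process. Subtract from each jump of this process its nearest integer, taking this integer to be zero for jumps in $[-1/2,1/2]$. The result is a L\'evy process $Z_0$ with jumps bounded by $1/2$, and $\eta-Z_0(1)$ is an integer-valued compound Poisson variable. Since $\operatorname{dist}(Z_0(1),\mathbf Z)\le|\xi-\eta|$, and $1-\cos2\pi y\ge8y^2$ for $|y|\le1/2$,
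\[
1-2\pi\delta\le|\E e^{2\pi iZ_0(1)}|\le\exp\{-8\operatorname{Var}Z_0(1)\}.
\]
So $\operatorname{Var}Z_0(1)\ll\delta$, and $\E Z_0(1)$ is within $c\sqrt\delta$ of an integer $k$. The process $Z(u)=Z_0(u)-ku$ satisfies $\E Z^2(u)\ll\delta$ for $u\le1$. The variable $\eta'=\eta-Z(1)$ is integer-valued and infinitely divisible.

Let $T=\inf\{u:|Z(u)|>1/4\}$. If $T\le1$, then $1/4\le|Z(T)|\le3/4$. By the strong Markov property, on this event $|Z(1)-Z(T)|$ has conditional mean at most $c\sqrt\delta\le1/16$. Consequently,
\begin{gather*}
\Prob\{T\le1\}\le2\,\Prob\{\operatorname{dist}(Z(1),\mathbf Z)\ge1/8\}\le2(8\delta)^p,\\
\E|Z(1)|\mathbf 1\{T\le1\}\le\Prob\{T\le1\}.
\end{gather*}
If $\xi\ne\eta'$, then $1\le|\xi-\eta'|\le2\max\{|\xi-\eta|,|Z(1)|\}$. It follows that
\[
|\xi-\eta'|\le(2|\xi-\eta|)^p+2|Z(1)|\mathbf 1\{T\le1\}.
\]
Hence $\E|\xi-\eta'|\ll_p\delta^p$. Applying \eqref{low} to the law of $\eta'$, we get $n^{-1/2}\ll_p\delta^p$, which proves \eqref{wp}.

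\emph{The distance $W_\psi$.} Suppose that $W_\psi(B,D)<1/40$. Then some coupling satisfies $\E e^{40|\xi-\eta|}\le2$. In particular, $\E(\xi-\eta)^2\le1/16$, so $\operatorname{Var}\eta\ge n/16$. The L\'evy--Khinchin formula and the inequality $2(\cosh x-1)\ge x^2$ give
\[
\E e^{40\eta}\,\E e^{-40\eta}\ge e^{1600\operatorname{Var}\eta}\ge e^{100n}.
\]
But $0\le\xi\le n$, so the left-hand side is at most $4e^{40n}$. This contradiction proves \eqref{wpsi}.\qed\medskip

\noindent{\bf Remark.} The multiplicity $n$ in Theorem~\ref{t1} cannot be replaced by the total number of summands. Add to a binomial variable, with any number of trials, one independent variable taking the values $0$ and $1/4$ with probability $1/2$ each. The resulting law $G$ has $|\wh G(2\pi)|^4=1/4$ and $\wh G(4\pi)=0$. By \eqref{double}, $W_1(G,D)\ge1/(48\pi)$ for all $D\in\mathfrak D$.

\end{document}
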